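# The cost of learning optimal classification rules in multiclass mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a known mixture with $P$ classes, $K$ of which are of interest, Mary-Huard, Perduca, Martin-Magniette and Blanchard found the rules that minimize the false negative rate under a multiclass false discovery rate (MFDR) or Neyman–Pearson (MNPR) constraint. We determine how closely these rules can be approached from $n$ unlabelled observations of a Gaussian mixture whose classes may overlap arbitrarily. With equal weights, the minimax excess false negative rate under MFDR control has order $n^{-1/2}$ if $P=2$, order $n^{-1/4}$ if $P\ge3$ and $K=1$, and order $n^{-1/(2P-2)}$ if $P\ge3$ and $K\ge2$. In the last case, if the weights are only approximately known, the optimal rule can be learned uniformly if and only if the separation between the means is of larger order than $n^{-1/(4P-6)}$. In the first two cases no separation is needed. The corresponding rates for MNPR control are also obtained. By contrast, the thresholded MAP rule can be matched at rate $n^{-1/4}$ in all these models.

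## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density
$$f=\sum_{k=1}^P\pi_kf_k .$$
Each observation has a hidden label $Z\in\{1,\dots,P\}$, and the first $K$ labels are of interest. Write $\tau_k=\pi_kf_k/f$ for the posterior probabilities and $\tau^*=\max_{k\le K}\tau_k$. The thresholded Maximum A Posteriori (MAP) rule gives $x$ its most probable label of interest when $\tau^*(x)>1-\alpha$, and abstains otherwise. Its error rate among classified observations, the MFDR, is at most $\alpha$.

Mary-Huard et al. (2021) showed that this rule can be very conservative, and derived the optimal one. Observations with $\tau^*>1-\alpha$ leave part of the error allowance unused. The optimal rule spends this surplus on ambiguous observations. Their theory assumes that the mixture is known. Their simulations show that control can be lost when overlapping classes are estimated, and they leave consistency as an open question.

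We ask how much of the optimal performance any data-driven method can retain. The difficulty comes from the surplus. An isolated class of interest produces a surplus, which is spent inside a group of nearly coincident classes. The number of labels it pays for depends on the internal structure of the group, about which the data say little. The worst MFDR configuration thus has one isolated class and $P-1$ nearly coincident ones, and it requires $K\ge2$ and $P\ge3$. Under MNPR control the allowance is fixed in advance, and all $P$ classes may coincide.

The table gives the resulting minimax excess false negative rates for Gaussian classes without separation. Control is required at the nominal level with a fixed confidence. Each entry is both a lower and an upper bound, up to constants.

| Constraint | Equal weights | Weights in a small neighbourhood of $1/P$ |
|---|---|---|
| MFDR, $P=2$ | $n^{-1/2}$ | $n^{-1/2}$ |
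| MFDR, $P\ge3$, $K=1$ | $n^{-1/4}$ | $n^{-1/4}$ |
| MFDR, $P\ge3$, $K\ge2$ | $n^{-1/(2P-2)}$ | $1$ |
| MNPR | $n^{-1/(2P)}$ | $1$ |

The closest earlier work is Marandon et al. (2022), who study the plug-in rule for $K=P$, in the line of Sun and Cai (2007). They prove approximate control and near-optimality at a fixed mixture with distinct components. Their remainder involves the square root of the estimation error, with constants depending on the true mixture. Our bounds are uniform over overlapping mixtures, cover $K<P$, and come with lower bounds over all procedures.

Limits of related kinds are known in other settings. Roquain and Verzelen (2022) ask when an oracle testing procedure can be mimicked under an unknown null, and our question is modelled on theirs. Nie and Wu (2023) find the optimal tradeoff in a known two-group model. Classification with abstention from labelled data is studied by Denis and Hebiri (2020) and, with minimax lower bounds, by Kalan et al. (2026).

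Slow rates are familiar in the estimation of mixture parameters (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). For a cluster of $m$ components, Hundrieser et al. (2025) obtain the rate $n^{-1/(2m)}$ under equal weights, and Nguyen et al. (2026) obtain bounds involving the power $2m-1$ of the separation. We borrow moment matching, projections and root perturbation from this literature. Estimation lower bounds do not imply ours, because one rule may be nearly optimal for very different parameters. Indeed, the estimation problem is the same in the second and third rows of the table.

Section 2 defines the models and the regret. Section 3 states the rates and gives a procedure attaining them. Section 4 presents consequences, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Definitions

### 2.1 Models

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. For $\theta=(\pi_k,\mu_k)_{k\le P}$ put
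$$g_k=\pi_k\varphi(\cdot-\mu_k),\qquad f=\sum_{k\le P}g_k,\qquad g^*=\max_{k\le K}g_k,\qquad g^\Sigma=\sum_{k\le K}g_k .$$
Fix $P\ge2$, $0<\alpha<1/3$ and $0<w\le1/(4P^2)$. All means satisfy $|\mu_k|\le M$, where $M\ge1$ is fixed and large enough in terms of $P$ and $\alpha$. We consider two models $\Theta$:

- $\Theta_{\rm eq}$, in which $\pi_k=1/P$ for all $k$;
- $\Theta_s$, in which $|\pi_k-1/P|\le w$ for all $k$, and $|\mu_k-\mu_l|\ge s$ for $k\ne l$.

Here $0\le s\le s_0$ for a small constant $s_0$. All constants, including the generic $c,C>0$ and those implicit in $\asymp$, depend only on $d,P,\alpha,M,w$.

### 2.2 Rules and error rates

A rule $\psi$ gives $x$ the label $k\le K$ with probability $q_k(x)$, and abstains with probability $1-r(x)$, where $r=\sum_kq_k$. Its error rates are
$$\mathrm{MNPR}=\int\Big(rf-\sum_{k\le K}q_kg_k\Big),\qquad \mathrm{MFDR}=\frac{\mathrm{MNPR}}{\int rf},\qquad \mathrm{MFNR}=\int(1-r)g^\Sigma,$$
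with $0/0=0$. Minimizing the false negative rate MFNR amounts to maximizing the power $W_\theta(\psi)=\int rg^\Sigma$. Define the slack by
$$H_\theta(\psi)=\alpha\int rf-\mathrm{MNPR}\quad\text{(MFDR control)},\qquad H_\theta(\psi)=\alpha-\mathrm{MNPR}\quad\text{(MNPR control)}.$$
A rule is *feasible* if $H_\theta(\psi)\ge0$. Let $W^*_\theta$ and $\mathrm{MFNR}^*_\theta$ be the optimal values over feasible rules. They are attained, by weak-* compactness. By Lyapunov's convexity theorem, they are the same with or without randomization.

Replacing the labels of $\psi$ by MAP labels preserves $W_\theta$ and cannot decrease $H_\theta$. We denote the resulting rule by $r$. Its slack is $\int rG_\theta$ with $G_\theta=g^*-(1-\alpha)f$ for the MFDR, and $\alpha+\int rG_\theta$ with $G_\theta=g^*-f$ for the MNPR.

We shall use Proposition 2 of Mary-Huard et al. (2021). Suppose that $r\equiv1$ violates the MFDR constraint and that $\tau^*(X)>1-\alpha$ with positive probability. Put $\xi=-G_\theta/g^\Sigma$. Then, for some $\lambda\ge0$, there is an optimal region $\{\xi<\lambda\}\subseteq R^*\subseteq\{\xi\le\lambda\}$ with MFDR equal to $\alpha$. In the identity
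$$\int(1_{R^*}-r)(\lambda-\xi)g^\Sigma=\lambda\big(W_\theta(1_{R^*})-W_\theta(r)\big)-H_\theta(r)$$
the integrand is nonnegative. Hence every optimal $r$ satisfies, almost everywhere,
$$r=1\text{ on }\{\xi<\lambda\},\qquad r=0\text{ on }\{\xi>\lambda\}.\tag{1}$$

### 2.3 Procedures and regret

Unlabelled data do not reveal the names of the classes. A *procedure* therefore returns $P!$ rules $\hat\psi_\sigma$, one for each way $\sigma$ of naming the fitted classes, and is judged on the most favourable one. In the lower bounds these rules may be arbitrary. In the upper bounds $\sigma$ only matches fitted means with true means. If $d=1$ and the order of the true means is known, sorting gives this matching.

**Definition 1.** A rule is *$\rho$-acceptable* for $\theta$ if $W_\theta(\psi)\ge W^*_\theta-\rho$ and $H_\theta(\psi)\ge-\rho$. It is *strictly $\rho$-acceptable* if it is also feasible.

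**Definition 2.** Let $0<\eta\le1/4$. The *minimax regret* $\mathcal R$ is the infimum of those $\rho$ for which some procedure satisfies
$$\mathbb P_\theta\big(\text{some }\hat\psi_\sigma\text{ is strictly }\rho\text{-acceptable for }\theta\big)\ge1-\eta\qquad\text{for all }\theta\in\Theta .$$
The *relaxed regret* $\widetilde{\mathcal R}\le\mathcal R$ is defined by omitting the word "strictly".

An error rate of at most $\alpha+\rho$ implies $H_\theta\ge-\rho$. Lower bounds on $\widetilde{\mathcal R}$ thus also apply to procedures that only control the error rate approximately.

Throughout, $\varepsilon=\sqrt{\log(1/\eta)/n}$ is assumed to be smaller than a constant.

## 3 Minimax regret

### 3.1 Approximate control

Define
$$m=\begin{cases}1&\text{for MFDR control with }K=1,\\ P-1&\text{for MFDR control with }K\ge2,\\ P&\text{for MNPR control.}\end{cases}$$
Put $\rho_1=\varepsilon$. For $m\ge2$ put
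$$\rho_m=\varepsilon^{1/m}\quad\text{in }\Theta_{\rm eq},\qquad \rho_m=\min\big(1,\ \varepsilon/s^{2m-1}\big)\quad\text{in }\Theta_s,$$
so that $\rho_m=1$ in $\Theta_0$.

**Proposition 1.** *In both models, for both constraints and every $1\le K\le P$, one has $\widetilde{\mathcal R}\asymp\rho_m$.*

The lower bound is proved in Appendix A and the upper bound in Appendix C. The lower bound rests on the fact that a nearly optimal rule has nearly zero slack. We construct mixtures that the data cannot distinguish, and for which one rule cannot have this property simultaneously.

### 3.2 Control at the nominal level

Let $\mathbf m(\theta)$ be the vector of moments $\sum_k\pi_k\mu_k^\gamma$, for multi-indices $|\gamma|\le2P-1$. These are expectations of Hermite polynomials of $X$, whose variances are bounded over $\Theta$. Their median-of-means estimates $\hat{\mathbf m}$ therefore satisfy $\|\hat{\mathbf m}-\mathbf m(\theta)\|_\infty\le C\varepsilon$ with probability at least $1-\eta$ (see Lugosi and Mendelson, 2019).

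Write $\ell(\theta,\theta')=\max_k|\mu_k-\mu_k'|$. Call $\theta$ and $\theta'$ *aligned* if no relabelling of one of them decreases $\ell$. For a large constant $C_0$, let
$$\mathcal N(\theta^\circ)=\{\theta\in\Theta:\ \|\mathbf m(\theta)-\mathbf m(\theta^\circ)\|_\infty\le C_0\varepsilon,\ \theta\text{ aligned with }\theta^\circ\}.$$

**Algorithm 1.**

1. Minimize $\|\mathbf m(\cdot)-\hat{\mathbf m}\|_\infty$ over a finite $\varepsilon$-net of $\Theta$.
2. Relabel the minimizer according to $\sigma$, and call it $\theta^\circ$.
3. Among the rules feasible for every member of $\mathcal N(\theta^\circ)$, output one that maximizes $W_{\theta^\circ}$ up to $\varepsilon$.

The rule $r\equiv0$ is always available in step 3. With probability at least $1-\eta$, the true parameter belongs to $\mathcal N(\theta^\circ)$ for some $\sigma$.

**Proposition 2.** *The following bounds hold in both models, and Algorithm 1 attains the upper bounds.*

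*(i) For MNPR control, and for MFDR control with $P=2$, one has $\mathcal R\asymp\rho_m$.*

*(ii) For MFDR control with $P\ge3$ and $K=1$, one has $\mathcal R\asymp\sqrt\varepsilon$.*

*(iii) For MFDR control with $P\ge3$ and $K\ge2$, one has $c\rho_{P-1}\le\mathcal R\le C(\rho_{P-1}+\sqrt\varepsilon)$.*

The proof is in Appendix C. In $\Theta_{\rm eq}$ and $\Theta_0$ the two sides of (iii) have the same order, which gives the table of Section 1.

The term $\sqrt\varepsilon$ is not caused by coincident classes. A class lying between two others may have a posterior probability whose maximum barely exceeds $1-\alpha$. The optimal power then varies like the square root of the excess.

### 3.3 Comparison with the thresholded rule

Let $b(\theta)=\int(\tau^*-1+\alpha)_+f$ denote the surplus.

**Proposition 3.** *Consider MFDR control in either model. For each $\theta\in\Theta$, the following statements hold for some $\sigma$ with probability at least $1-\eta$.*

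*(i) Give $x$ the label $k\le K$ when $\tau_k(x)\ge1-\alpha$ under every member of $\mathcal N(\theta^\circ)$. This rule is feasible, and its MFNR exceeds that of the true thresholded MAP rule by at most $C\sqrt\varepsilon$.*

*(ii) Suppose that $b(\theta)\ge a>0$, and that each mean of interest is at distance at least $a$ from all other means. Then the output of Algorithm 1 is strictly $C_a\varepsilon$-acceptable.*

The proof is in Appendix C. By (i), the rates slower than $n^{-1/4}$ in the third row of the table concern only the gain of the optimal rule over the thresholded rule. Part (ii) allows the classes of no interest to coincide. In our models it confirms the suggestion of Mary-Huard et al. (2021, Section 5) that a poor fit of these classes need not be harmful.

## 4 Applications

### 4.1 Required separation

Fix $\eta$ and consider $\Theta_{s_n}$. By Proposition 2, for MFDR control with $K\ge2$ and $P\ge3$,
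$$\mathcal R\to0\iff n\,s_n^{4P-6}\to\infty .$$
For MNPR control the condition is $n\,s_n^{4P-2}\to\infty$. For MFDR control with $K=1$ or $P=2$ there is no condition. Declaring a second class to be of interest can therefore make a learnable problem unlearnable.

### 4.2 Labelling the sample itself

In practice one often labels $X_1,\dots,X_n$ directly. Consider any method that returns $P!$ vectors in $\{0,\dots,K\}^n$, where $0$ means abstention. Define their realized error rates by replacing probabilities with frequencies in $(X_i,Z_i)_{i\le n}$.

**Proposition 4.** *Let $m\ge2$, let $\Theta$ be $\Theta_{\rm eq}$ or $\Theta_0$, and compute $\rho_m$ with $\eta=1/4$. For $n$ large and any such method, there is a $\theta\in\Theta$ under which the following has probability at least $1/5$: each returned vector has a realized error rate above $\alpha+c\rho_m$ or a realized MFNR above $\mathrm{MFNR}^*_\theta+c\rho_m$.*

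The proof is in Appendix D.

### 4.3 An example with unbalanced weights

Outside the nearly balanced models, almost the whole gain can be lost. Take $K=P=3$, $\alpha=0.05$, $\mu_2=\mu_3$, and $\mu_1$ far away. With weights $(0.1,\,0.855,\,0.045)$ the optimal rule classifies everything, and the thresholded rule classifies about $10\%$ of the observations.

The weights $(0.1,\,0.45,\,0.45)$ give the same data distribution. For them $g^*\le(f+g_1)/2$, so feasibility requires $0.95\int rf\le(\int rf+0.1)/2$, that is, $\int rf\le1/9$. Consider a procedure whose classification region does not depend on $\sigma$, and which controls the MFDR at the second mixture with probability $1-\eta$. At the first mixture it classifies at most $1/9$ of the population, with probability at least $1-\eta$.

## 5 Discussion

The loss of MFDR control under strong overlap is avoidable in the models considered here, since Algorithm 1 keeps the nominal level uniformly. A loss of power is unavoidable. Its order is set by the largest group of nearly coincident classes in which a surplus can be spent.

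The lower bounds carry over to any larger model, including models with unknown covariances. The upper bounds use known covariances, bounded means and nearly balanced weights. Algorithm 1 is a theoretical device, and we make no claim about its computational cost.

One gap remains. In Proposition 2(iii), when $s$ is so large that $\rho_{P-1}\ll\sqrt\varepsilon$, we have not determined when the term $\sqrt\varepsilon$ is necessary. Proposition 1 has no such gap.

## Appendix A: Proof of the lower bound in Proposition 1

All means in this appendix lie on the first axis and are identified with real numbers. We write $\varphi_1$ and $\bar\Phi$ for the univariate Gaussian density and tail function. Every mixture satisfies $f\ge ce^{-M|x|}\varphi$. Hence $|f-f'|\le ue^{C|x|}\varphi$ implies $\mathrm{KL}(f,f')\le\chi^2(f,f')\le C'u^2$.

### A.1 Two lemmas

**Lemma 1.** *Let $N=4\cdot P!$ and let $c_0$ be small enough. Suppose that no rule is $\rho$-acceptable for three of $\theta_1,\dots,\theta_N$, and that $\mathrm{KL}(f_{\theta_1},f_{\theta_j})\le c_0\varepsilon^2$ for all $j$. Then, for every procedure, there is a $j$ such that with $\mathbb P_{\theta_j}$-probability greater than $\eta$ none of its rules is $\rho$-acceptable for $\theta_j$. The same holds with strict acceptability throughout.*

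*Proof.* On every sample the procedure fails for at least $N/2$ indices. Let $L_j$ be the density of the sample under $\theta_j$. The average failure probability is then at least $\frac12\int\min_jL_j$.

Put $\Lambda=\log(1/\eta)\ge\log4$. By Pinsker's inequality,
$$\mathbb E_{\theta_1}\big(\log(L_1/L_j)\big)_+\le\mathrm{KL}(L_1,L_j)+\mathrm{TV}(L_1,L_j)\le c_0\Lambda+\sqrt{c_0\Lambda}.$$
Jensen's inequality gives $\int\min_jL_j\ge\exp\{-N(c_0\Lambda+\sqrt{c_0\Lambda})\}>\sqrt\eta\ge2\eta$. ∎

Call $\theta_0$ *nondegenerate* if $r\equiv1$ is infeasible and some rule has positive slack. In that case $\mathrm{MFNR}^*_{\theta_0}>0$.

**Lemma 2.** *Let $\theta_i\to\theta_0$ with $\theta_0$ nondegenerate. Let $\psi_i$ be $\epsilon_i$-acceptable for $\theta_i$, with $\epsilon_i\to0$, and suppose that $r_i\to r$ weak-\* in $L^\infty$. Then $r$ is optimal for $\theta_0$, and $H_{\theta_i}(r_i)=O(\epsilon_i)$.*

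*Proof.* The class densities converge in $L^1$, so the slack, power and MFNR of $r_i$ under $\theta_i$ converge to those of $r$ under $\theta_0$. Since $H_{\theta_i}(r_i)\ge-\epsilon_i$, the limit is feasible. Any $r'$ with positive slack at $\theta_0$ is eventually feasible for $\theta_i$, so $W_{\theta_0}(r)\ge W_{\theta_0}(r')$. By convexity such rules approximate every feasible rule, and $r$ is optimal.

Suppose $h=H_{\theta_i}(r_i)>0$. As $h\le1$ and $G_{\theta_i}\ge-f_{\theta_i}$, the rule $r_i+h(1-r_i)$ is feasible. It gains $h\cdot\mathrm{MFNR}_{\theta_i}(r_i)$ in power, and this gain is at most $\epsilon_i$. Since $\mathrm{MFNR}_{\theta_i}(r_i)\to\mathrm{MFNR}^*_{\theta_0}>0$, we get $h=O(\epsilon_i)$. ∎

### A.2 The base mixture when $m\ge2$

Place a cluster of $m$ classes at the origin, indexed by $j=0,\dots,m-1$. Their weights $p_j$ are close to $1/P$ and sum to $m/P$. Index $0$ is a class of interest and has maximal weight. Call the mixture $\theta_0$.

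For MNPR control the cluster contains all the classes, and we set $E=\mathbb R^d$. For MFDR control, class 1 lies outside the cluster, with weight $1/P$ and mean $D$. We then set $E=\{g_1<p_0\varphi\}$.

The probability of a correct label is at most $p_0$ in the first case, and at most $1/P+p_0$ in the second, where $P\ge3$. This is below $1-\alpha$ when $p_0$ is close to $1/P$, so $r\equiv1$ is infeasible. The slack $H_{\theta_0}(1_{E^c})$ equals $\alpha$ in the first case, and tends to $\alpha/P$ as $D\to\infty$ in the second. In the second case, fix $D$ so large that this slack is positive and
$$\frac{P-2}{P}\big(1-2\bar\Phi(D/2)\big)>\alpha.\tag{2}$$
Thus $\theta_0$ is nondegenerate. The rule $1_{E^c}$ has positive slack and can be enlarged, so
$$\int_Er\varphi>0\quad\text{for every rule }r\text{ optimal at }\theta_0.\tag{3}$$

### A.3 Equal weights, $m\ge2$

Take $p_j=1/P$. For $0<t<\pi/m$, let $\theta_{\delta,t}$ have cluster means $\delta a_j(t)$, where
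$$a_j(t)=\cos(t+2\pi j/m).$$
The power sums $\sum_ja_j(t)^q$ do not depend on $t$ for $q<m$, and $\sum_ja_j(t)=0$. Taylor's formula gives
$$|f_{\delta,t}-f_{\delta,t'}|\le C\delta^me^{C|x|}\varphi,\qquad \|f_{\delta,t}-f_{\theta_0}\|_1=O(\delta^2).\tag{4}$$

The largest node is $a_0(t)=\cos t$. If the cluster contains a second class of interest, give that class the smallest node, which has index $\lfloor m/2\rfloor$. The maximum of $a_j(t)x_1$ over the classes of interest in the cluster is then
$$u_t(x)=(x_1)_+\cos t+(x_1)_-\cos(t-t_0),$$
where $(x_1)_\pm=\max(\pm x_1,0)$. Here $t_0=\pi$ if the cluster has only one class of interest. Otherwise $t_0=0$ for even $m$ and $t_0=\pi/m$ for odd $m$. By dominated convergence,
$$G_{\theta_{\delta,t}}=G_{\theta_0}+\frac\delta P\,1_Eu_t\varphi+o(\delta)\quad\text{in }L^1.\tag{5}$$

Fix $N$ distinct values of $t$. We claim that, for some $c>0$ and all $0<\delta\le c$, no rule is $c\delta$-acceptable for three of the mixtures $\theta_{\delta,t}$. Given the claim, take $\delta$ to be a small multiple of $\varepsilon^{1/m}$. Then (4) and Lemma 1 give $\widetilde{\mathcal R}\ge c\varepsilon^{1/m}$.

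Suppose the claim is false. Passing to a subsequence, there are $\delta_i\to0$ and rules that are $o(\delta_i)$-acceptable for the same three values of $t$, with $r_i\to r$ weak-\*. By Lemma 2, $r$ is optimal at $\theta_0$ and the three slacks are $o(\delta_i)$. Put $A_\pm=\int_Er\,(x_1)_\pm\varphi$. Subtracting the slacks and using (5), we find that
$$t\mapsto A_+\cos t+A_-\cos(t-t_0)$$
takes the same value at three points of $(0,\pi/m)$. This sinusoid must therefore vanish identically. By (3), $A_++A_->0$, which forces $t_0=\pi$ and
$$\int_Er\,x_1\varphi=0.\tag{6}$$
It remains to rule out (6) in the two cases where $t_0=\pi$.

*MFDR control with $K=2$.* On $E=\{x_1<D/2\}$,
$$\xi(x)=1-\alpha+\frac{(1-\alpha)(m-1)-1}{1+e^{Dx_1-D^2/2}}.$$
The numerator is negative for $m=2$ and positive for $m\ge3$, so $\xi$ is strictly monotone in $x_1$. By (1) and (3), $r1_E$ is the indicator of a nonempty set of the form $\{x_1<y\}$ or $\{y<x_1<D/2\}$. Equation (6) leaves only the slab $\{|x_1|<D/2\}$. The errors made on this slab already exceed $\alpha$, by (2). Since $\mathrm{MFDR}\ge\mathrm{MNPR}$, this contradicts the feasibility of $r$.

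*MNPR control with $K=1$.* Under $\theta_{\delta,t}$, uniformly over rules $r'$,
$$(P-1)W(r')-\mathrm{MNPR}(r')=\int r'(Pg_1-f)=\delta\cos t\int r'x_1\varphi+O(\delta^2).$$
By (6), $(P-1)W(r_i)\le\alpha+o(\delta_i)$. Now take the half-space $\{x_1>y_i\}$ whose MNPR equals $\alpha$. The thresholds converge to the finite solution $y$ of $(1-1/P)\bar\Phi(y)=\alpha$. This half-space therefore has
$$(P-1)W=\alpha+\delta_i\varphi_1(y)\cos t+o(\delta_i).$$
As $\cos t>0$, this contradicts $o(\delta_i)$-acceptability. The claim is proved.

### A.4 Unknown weights, $m\ge2$

Choose the base weights within $w/2$ of $1/P$, with $p_0$ strictly the largest, and take nodes $a_j=2j$. The map
$$(p,a)\mapsto\Big(\sum_jp_ja_j^q\Big)_{0\le q\le2m-1}$$
has an invertible Jacobian, by uniqueness of Hermite interpolation. Hence there is a smooth curve $(p(t),a(t))$ through $(p,a)$ along which the moment of order $2m-1$ increases by $t$ and the lower moments are constant.

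Let $L$ be the polynomial of degree $m-1$ equal to $1$ at $a_0$ and to $0$ at the other nodes. Put $F(z)=(1-2L'(a_0)(z-a_0))L(z)^2$. This polynomial has degree $2m-1$, because $L'(a_0)=\sum_{j\ge1}(a_0-a_j)^{-1}\ne0$. It satisfies $F(a_j)=1_{\{j=0\}}$ and $F'(a_j)=0$. Differentiating $\sum_jp_j(t)F(a_j(t))$ at $t=0$ shows that $p_0'(0)$ is the leading coefficient of $F$. In particular $p_0'(0)\ne0$.

Let $\theta_{s,t}$ have cluster weights $p_j(t)$ and cluster means $sa_j(t)$. For small $s$ and $t$ it belongs to $\Theta_s$. Taylor's formula, applied to $\partial_tf_{s,t}$, gives
$$|f_{s,t}-f_{s,t'}|\le C|t-t'|s^{2m-1}e^{C|x|}\varphi.\tag{7}$$
As $s,t,t'\to0$ with $t\ne t'$, dominated convergence gives
$$\frac{G_{\theta_{s,t}}-G_{\theta_{s,t'}}}{t-t'}\longrightarrow p_0'(0)\,1_E\varphi\quad\text{in }L^1 .$$
It follows that, for some $c>0$, no rule is $c|t-t'|$-acceptable for both $\theta_{s,t}$ and $\theta_{s,t'}$ when $s,|t|,|t'|\le c$ and $t\ne t'$. Otherwise Lemma 2, applied to a sequence of counterexamples, would give an optimal $r$ with $p_0'(0)\int_Er\varphi=0$. This contradicts (3).

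Take $t_j=jc'\min(1,\varepsilon/s^{2m-1})$ for $j\le N$, with $c'$ small. Then (7) and Lemma 1 give $\widetilde{\mathcal R}\ge c\rho_m$.

### A.5 The case $m=1$

We use families $\theta_t$ with equal weights and separated means. They belong to both models, and $\theta_0$ is nondegenerate.

If $K=1$, place the means at consecutive integers with $\mu_1$ the largest, and shift $\mu_1$ by $t$. By (1), the optimal rule at $t=0$ is $r=1_{\{x_1>y\}}$ for some finite $y$. At $t=0$ one has $\partial_tH_{\theta_t}(r)=(\alpha/P)\varphi_1(y-\mu_1)>0$.

If $K=P=2$, take the means $\pm(1/4+t)$, and note that $\bar\Phi(1/4)>1/3$. The optimal rule at $t=0$ is $r=1_{\{|x_1|>y\}}$. Its slack
$$H_{\theta_t}(r)=\alpha\bar\Phi(y-1/4-t)-(1-\alpha)\bar\Phi(y+1/4+t)$$
again has a positive derivative.

In both cases $t\mapsto G_{\theta_t}$ is continuously differentiable in $L^1$. As in A.4, no rule is $c|t-t'|$-acceptable for two distinct small values $t,t'$. The divergence between the two mixtures is $O((t-t')^2)$. Lemma 1 with $t_j=jc'\varepsilon$ concludes the proof. ∎

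## Appendix B: Auxiliary results for the upper bounds

### B.1 Parameters compatible with the data

Let $\theta,\theta'\in\mathcal N(\theta^\circ)$. In Appendices B and C, primes on weights, means and densities refer to $\theta'$. Put $\ell=\ell(\theta,\theta')$ and
$$\Delta=\max_{k,l}|\mu_k-\mu_l|,\qquad s_k=\min_{l\ne k}|\mu_k-\mu_l|,\qquad \beta_k=|\pi_k-\pi_k'|+|\mu_k-\mu_k'|.$$
Let $\omega(x)=C_1e^{C_1|x|}$ for a large constant $C_1\ge1$. Parts (a) and (b) below are variants of the estimation bounds cited in Section 1. We prove them because we need their dependence on $\Delta$.

**Lemma 3.**

*(a) $\ell^{2P-3}\max(\ell,\Delta)^2\le C\varepsilon$. In $\Theta_{\rm eq}$, also $\ell^{P-1}\max(\ell,\Delta)\le C\varepsilon$.*

*(b) $\beta_ks_k^{2P-3}\Delta^2\le C\varepsilon$.*

*(c) $|f-f'|\le\varepsilon\omega f$ and $|g_k-g_k'|\le\beta_k\omega f$.*

*(d) If $\tau_k(x)\ge3/5$, then $s_k\ge c/(|x|+M)$ and $|g_k-g_k'|(x)\le\varepsilon\omega(x)f(x)$.*

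*Proof.* For a unit vector $u\in\mathbb C^d$, let $y_k=u^{\mathsf T}\mu_k$ and $y_k'=u^{\mathsf T}\mu_k'$. Define
$$S(z)=\sum_k\Big(\frac{\pi_k}{z-y_k}-\frac{\pi_k'}{z-y_k'}\Big),\qquad \Omega(z)=\prod_k(z-y_k)(z-y_k').$$
Then $\Omega(z)S(z)=\sum_k(\pi_kT(y_k)-\pi_k'T(y_k'))$, where $T(y)=(\Omega(z)-\Omega(y))/(z-y)$. For $|z|\le2M$, the polynomial $T$ has degree $2P-1$ and bounded coefficients. Hence
$$|\Omega(z)S(z)|\le C\varepsilon\qquad(|z|\le2M).\tag{8}$$
For (a) and (b), choose a real $u$ such that projection on $u$ retains at least a fraction $c_1>0$ of every distance among the $2P$ means. A random direction has this property with positive probability when $c_1$ is small.

(a) First suppose that $\theta$ and $\theta'$ are aligned and that $\ell>0$. Draw discs of a common radius $\varrho\asymp\ell$ around the $2P$ projections, with $4P\varrho<c_1\ell$ and no tangencies. Means that project into the same connected component are at distance less than $\ell$. By alignment, some component must contain different numbers of points $y_k$ and $y_k'$. Its two total weights then differ by at least $1/P-2Pw\ge1/(2P)$.

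On the boundary of this component, every factor of $\Omega$ has modulus at least $\varrho$. If $\Delta\ge4\ell$, both sets of means have diameter at least $\Delta/2$, so each contributes a factor of modulus at least $c\Delta$. Thus each of the products $\prod_k(z-y_k)$ and $\prod_k(z-y_k')$ has modulus at least $c\ell^{P-1}\max(\ell,\Delta)$ there. The boundary has length at most $C\ell$. Integrating $S$ along it and using (8) gives the first inequality.

With equal weights, Newton's identities show that the two products differ by at most $C\varepsilon$. They have different numbers of zeros in the component, so Rouché's theorem gives the second inequality.

For a general pair, apply these bounds to $(\theta^\circ,\theta)$ and $(\theta^\circ,\theta')$. Let $\ell^\circ$ be the larger of the two distances, and $\Delta^\circ$ the diameter of the means of $\theta^\circ$. Then $\ell\le2\ell^\circ$ and $\Delta\le\Delta^\circ+2\ell^\circ$, and (a) follows.

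(b) If $\ell\ge c_1s_k/4$, use (a) and $\beta_k\le C$. Otherwise, the circle $|z-y_k|=c_1s_k/2$ encloses only $y_k$ and $y_k'$. On this circle,
$$|\Omega|\ge cs_k^2\prod_{l\ne k}|\mu_l-\mu_k|^2\ge cs_k^{2P-2}\Delta^2 .$$
The contour integrals of $S$ and $(z-y_k)S$, divided by $2\pi i$, are $\pi_k-\pi_k'$ and $\pi_k'(y_k-y_k')$. Now apply (8).

(c) Integrate $e^{tz}S(z)$ over $|z|=M+1$, where $|\Omega|\ge1$. This gives
$$\Big|\sum_k\big(\pi_ke^{ty_k}-\pi_k'e^{ty_k'}\big)\Big|\le C\varepsilon e^{(M+1)t}\qquad(t\ge0).$$
For a standard Gaussian vector $Y$, one has $\varphi(x-\mu)/\varphi(x)=\mathbb E\,e^{(x+iY)^{\mathsf T}\mu}$. Take $tu=x+iY$, average over $Y$, and use $f\ge ce^{-M|x|}\varphi$. This proves the first bound. The second follows from the mean value theorem.

(d) For $l\ne k$ we have $g_k(x)/g_l(x)\ge3/2$ and $\pi_k/\pi_l\le9/7$. Hence
$$\log\frac76\le\log\frac{\varphi(x-\mu_k)}{\varphi(x-\mu_l)}\le(|x|+M)|\mu_k-\mu_l|.$$
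By (b), $\beta_k\le C\varepsilon(|x|+M)^{2P-1}$. The mean value theorem gives the last bound when $C_1$ is large enough. ∎

### B.2 Surplus and size of feasible rules

Consider MFDR control. Put $\Gamma=\tau^*-1+\alpha$, so that $b=\int\Gamma_+f$. For a rule $\psi$, put $v=\int r\omega f$. The next proof establishes a margin condition in the sense of Mammen and Tsybakov (1999), uniformly over $\Theta$.

**Lemma 4.** *If $\psi$ is feasible for $\theta$, then $v^3\le Cb$. If $P=2$, then $v^2\le Cb$. Moreover,*
$$\int_{\{\tau^*<3/5\}}r\omega f\le Cb^{5/6}.$$

*Proof.* Let $\kappa=1$ if $P=2$, and $\kappa=1/2$ otherwise. We first show that, for $L\ge1$ and $t>0$,
$$\mathrm{Leb}\{x:\ |x|\le L,\ |\tau_k(x)-1+\alpha|\le t\}\le e^{CL}t^\kappa.\tag{9}$$
We may assume that $t\le1/15$ and that the set is nonempty. On this set $\tau_k\ge3/5$ and $|1/\tau_k-1/(1-\alpha)|\le3t$. Lemma 3(d) gives $s_k\ge c/(L+M)$.

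The function $1/\tau_k=\sum_lg_l/g_k$ is a sum of exponentials of affine functions, each at least $e^{-CL}$ on the ball. Fix $l\ne k$. Along any line parallel to $\mu_l-\mu_k$, its second derivative is at least $e^{-CL}$ within the ball. If $P=2$, the same is true of the absolute value of its first derivative. So each such line meets the set in measure at most $e^{CL}t^\kappa$. Fubini's theorem gives (9).

Apply (9) on each shell $L-1\le|x|<L$, where $\omega\le e^{CL}$ and $\omega f\le e^{CL-L^2/2}$. Summing over $L$ and $k\le K$ gives
$$\int_{\{|\Gamma|\le t\omega\}}\omega f\le Ct^\kappa\qquad(t>0).\tag{10}$$

Feasibility implies $\int r\Gamma_-f\le b$, and hence $\int r|\Gamma|f\le2b$. Therefore $v\le Ct^\kappa+2b/t$ for every $t>0$. Optimizing over $t$ gives the first two claims.

On $\{\tau^*<3/5\}$ we have $\Gamma_-\ge1/15$, so the integral of $rf$ over this set is at most $15b$. Hölder's inequality and $\int\omega^6f\le C$ give the last claim. ∎

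**Lemma 5.** *Let $\theta,\theta'\in\mathcal N(\theta^\circ)$, and let $\psi$ be feasible for $\theta$. For either constraint,*
$$|W_\theta(\psi)-W_{\theta'}(\psi)|+|H_\theta(\psi)-H_{\theta'}(\psi)|\le C\rho_m.\tag{11}$$
*For MFDR control, with $v$ and $b$ computed under $\theta$,*
$$|H_\theta(\psi)-H_{\theta'}(\psi)|\le2\varepsilon v+C\rho_mb^{2/3}.\tag{12}$$

*Proof.* Let $\beta=\max_{k\le K}\beta_k$. By Lemma 3(c), the left side of (11) is at most $C(\beta+\varepsilon)v$. Note that $v\le C$ and $\varepsilon\le\rho_m$. For MNPR control, Lemma 3(a,b) gives $\beta\le C\rho_P$, which proves (11).

Now consider MFDR control. If $b=0$, then $v=0$ and there is nothing to prove. Otherwise $s^*=\max_{k\le K}s_k$ is positive by Lemma 3(d), and $s^*\le\Delta\le2M$. Lemma 3(a,b) gives the following bounds.

- If $K=1$ or $P=2$, then $s_k=s^*$ for all $k\le K$, and $\beta\le C\varepsilon(s^*)^{-(2P-1)}$.
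- If $K\ge2$ and $P\ge3$, then $\beta\le C(\varepsilon/\Delta)^{1/(P-1)}$ in $\Theta_{\rm eq}$, and $\beta\le C\rho_{P-1}\Delta^{-2}$ in $\Theta_s$.

In every case $\beta\le C\rho_m(s^*)^{-(2P-1)}$. On the other hand, Lemma 3(d) and Markov's inequality give
$$b\le\mathbb P(\tau^*(X)\ge3/5)\le\mathbb P(|X|+M\ge c/s^*)\le C(s^*)^{6(2P-1)}.$$
Therefore
$$\beta\le C\rho_mb^{-1/6}.\tag{13}$$
Together with $v\le Cb^{1/3}$, this proves (11).

For (12), we only need, and shall only use, rules with MAP labels under $\theta$; we first treat these. On $\{\tau^*\ge3/5\}$, Lemma 3(d) bounds the change in the density of the assigned class by $\varepsilon\omega f$. Elsewhere this change is at most $\beta\omega f$. The change in $f$ is at most $\varepsilon\omega f$ everywhere. By Lemma 4, the slack changes by at most $2\varepsilon v+C\beta b^{5/6}$, and (13) applies.

For a general feasible rule, split each term $q_kg_k$ according to whether $\tau_k\ge3/5$. Feasibility gives $\sum_k\int_{\{\tau_k<3/5\}}q_kf\le15b$, and the same argument applies. ∎

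## Appendix C: Upper bound in Proposition 1 and proofs of Propositions 2 and 3

For the upper bounds, we work on the event that the true parameter $\theta$ belongs to $\mathcal N=\mathcal N(\theta^\circ)$.

### C.1 Upper bound in Proposition 1

Choose $\theta^+\in\mathcal N$ with $W^*_{\theta^+}\ge\sup_{\mathcal N}W^*-\varepsilon$, and output its optimal rule. By (11), applied to $(\theta^+,\theta)$, this rule is $C\rho_m$-acceptable for $\theta$. ∎

### C.2 Upper bounds in Proposition 2

The output of Algorithm 1 is feasible for $\theta$. By (11), $W_\theta$ and $W_{\theta^\circ}$ differ by at most $C\rho_m$ on every rule admitted in step 3. It therefore suffices to exhibit one rule that is feasible throughout $\mathcal N$ and has nearly optimal power under $\theta$.

Let $r$ be optimal for $\theta$. All the rules below keep the MAP labels of $\theta$.

*MNPR control.* By (11), this rule has MNPR at most $\alpha+C\rho_m$ throughout $\mathcal N$. Multiplying $r$ by $\alpha/(\alpha+C\rho_m)$ makes it feasible throughout $\mathcal N$, at a cost $O(\rho_m)$ in power.

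*MFDR control.* If $b=0$, then $W_\theta^*=0$ by Lemma 4. Assume $b>0$. Optimality forces $r=1$ on $\{\Gamma>0\}$. Let $v=\int r\omega f$ and
$$u=\frac{2\varepsilon v+C\rho_mb^{2/3}}{b},$$
with the constant of (12). If $u>1$, take $\tilde r\equiv0$. Otherwise take
$$\tilde r=(1-u)r+u1_{\{\Gamma>0\}}\le r.$$
The latter rule has slack at least $ub$ under $\theta$, so by (12) it is feasible throughout $\mathcal N$. In both cases the loss of power is at most
$$v\min(1,u)\le\min\Big(v,\frac{2\varepsilon v^2}{b}\Big)+C\rho_mvb^{-1/3}.$$
By Lemma 4 the last term is at most $C\rho_m$. The first term is at most $\min(v,C\varepsilon/v)\le C\sqrt\varepsilon$, and at most $C\varepsilon$ when $P=2$. ∎

### C.3 Lower bounds in Proposition 2

Parts (i) and (iii) follow from $\mathcal R\ge\widetilde{\mathcal R}$.

For (ii), take equal weights and $\mu_1=0$. Place the other means on the first axis at $Da_l$, where $a_l$ runs through $-1,1,2,\dots,P-2$. Then
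$$\frac1{\tau_1(x)}=1+U_D(Dx_1),\qquad U_D(y)=\sum_le^{a_ly-D^2a_l^2/2}.$$
The function $U_D$ has a positive second derivative and a unique minimum. Its minimum value is smooth in $D$ and has a negative derivative for $D>0$. This value is at least $1$ at $D=0$ and tends to $0$ as $D\to\infty$. It therefore equals $\alpha/(1-\alpha)$ at some $D_*>0$.

Let $\theta_h$ be the mixture with $D=D_*+h$, for small $h>0$. It belongs to both models. The set $\{\Gamma>0\}$ is a slab of width $\asymp\sqrt h$ at bounded distance from the origin, and $\Gamma\le Ch$ on it. Hence
$$W^*_{\theta_h}\ge c_2\sqrt h,\qquad b(\theta_h)\le Ch^{3/2}.$$
By Lemma 4, a rule feasible for $\theta_h$ has power at most $C\sqrt h$ under $\theta_h$. Under $\theta_{h'}$ with $h'\ge Bh$, its power is at most $C\sqrt h+Ch'$. This is at most $\frac12c_2\sqrt{h'}$ when the constant $B$ is large and $h'$ is small.

Take $h_j=c'B^j\varepsilon$ for $j\le N$, with $c'$ small. No rule is then strictly $c\sqrt\varepsilon$-acceptable for two of these mixtures. Their divergences are at most $Ch_N^2\le c_0\varepsilon^2$, so Lemma 1 applies. ∎

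### C.4 Proof of Proposition 3

(i) The rule is feasible because $\theta\in\mathcal N$. If $\tau_k(x)\ge1-\alpha+2\varepsilon\omega(x)$, then Lemma 3(c,d) gives $g_k'(x)\ge(1-\alpha)f'(x)$ for every $\theta'\in\mathcal N$, so $x$ is classified. Relative to the thresholded rule, only points of $\{0<\Gamma<2\varepsilon\omega\}$ can be lost. By (10), their probability is at most $C\sqrt\varepsilon$.

(ii) Lemma 3(b) gives $\beta\le C_a\varepsilon$, so (13) holds with $C_a\varepsilon$ in place of $\rho_m$. The same replacement can therefore be made in Lemma 5 and in C.2. The remaining term satisfies $2\varepsilon v^2/b\le C\varepsilon/a$. ∎

## Appendix D: Proof of Proposition 4

Use the mixtures $\theta_1,\dots,\theta_N$ of A.3 or A.4. Their posterior probabilities depend only on $x_1$ and are uniformly Lipschitz. They also satisfy $|f_{\theta_j}-f_{\theta_1}|\le Cn^{-1/2}e^{C|x|}\varphi$.

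Let $F$ be the distribution function of the first coordinate under $\theta_1$, and let $F_n$ be the empirical distribution function of that coordinate. Under each $\theta_j$, one has $\int|F_n-F|=O_{\mathbb P}(n^{-1/2})$.

Convert each returned vector into a rule as follows. Cut the first axis into $n$ consecutive intervals of $F$-probability $1/n$. On the $i$-th interval, use the decision made for the observation with the $i$-th smallest first coordinate. This is the monotone coupling of $F$ and $F_n$, whose mean displacement is $\int|F_n-F|$.

Consider the proportions of classified observations, of misclassified observations and of false negatives. Given the data, the hidden labels are independent. Each proportion is therefore within $O_{\mathbb P}(n^{-1/2})$ of its conditional mean. By the Lipschitz property and the bound on $f_{\theta_j}-f_{\theta_1}$, this mean is within $O_{\mathbb P}(n^{-1/2})$ of the corresponding probability for the converted rule under $\theta_j$. These bounds are uniform over methods.

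Since $\sqrt n\rho_m\to\infty$, the following holds with probability at least $19/20$ for large $n$. Every returned vector with realized error rate at most $\alpha+c\rho_m$ and realized MFNR at most $\mathrm{MFNR}^*_{\theta_j}+c\rho_m$ yields a $2c\rho_m$-acceptable rule. For small $c$, Appendix A provides a $j$ such that, with probability greater than $1/4$, none of the converted rules is $2c\rho_m$-acceptable for $\theta_j$. The result follows because $1/4-1/20=1/5$. ∎
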